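# Exact Statistical Limits of Weight-Based Proximal Terms and Local Steps in Federated Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen *et al.* proposed a federated learning (FL) algorithm in which the sampling probability and the proximal coefficient of each user equipment (UE) are proportional to its share of the data. Its advantage over a common coefficient was supported only by experiments. We determine this advantage, and the remaining room for improvement, for estimating the population model in fixed-design linear regression. Gradient heterogeneity is assumed independent across UEs, with zero mean and covariance bounded by a multiple of the identity. With exact local solves, a tuned trade-off parameter and a shared Hessian, the averaged iterates converge to an exactly minimax estimator. Uploading gradient differences extends this to unequal Hessians.**

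**Our main result is a sharp lower bound for a shared Hessian with condition number at most $\kappa$. It covers linear local rules that stay fixed across rounds and whose uploads are summed. For worst-case data sizes, the best rule with $L$ local gradient evaluations inflates the variance in the worst direction by a factor of order $\kappa^{1/(2L)}$, which we determine exactly. A common local solver with the best weights loses $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. A constant factor requires $\Theta(\kappa)$ steps of local gradient descent at standard step sizes, $\kappa^{1/2+o(1)}$ steps among rules with a polynomially conditioned global iteration, and $\Theta(\log\kappa)$ steps among all covered rules.**

***Index Terms*—Federated learning, local steps, minimax estimation, proximal term, unbalanced data, Zolotarev numbers.**

## I. Introduction

In FL, a base station (BS) repeatedly averages models that UEs have trained on their own data. The amounts of data can differ by orders of magnitude. To handle this imbalance, Nguyen *et al.* [1] sample UE $k$ with probability equal to its data share $p_k$ and add the term $\frac{\mu p_k}{2}\|\mathbf w-\mathbf w_g\|^2$ to its loss, where $\mathbf w_g$ is the current global model. Their experiments favor this choice over a common coefficient. Their convergence bound contains only the sum of the coefficients, so it cannot distinguish the two choices.

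We show that the choices differ sharply when they are judged by estimation error. In a direction of high curvature, sampling noise dominates, and UEs should be weighted by their data sizes. In a direction of low curvature, differences between UEs dominate, and UEs should be weighted equally. The weight-based term makes exactly the right transition. With a shared Hessian, a common local solver must use the same relative weights in every direction.

### A. Review of Related Literature

FedAvg [2] and FedProx [3] generally have fixed points that do not minimize the training loss [4]. Charles and Konečný [5] described local methods on quadratic losses by matrix polynomials applied to the gradient, and we use their representation. Unequal local work is known to reweight the UEs [6]. Wang [7] recently proved sharp bias bounds, including one for exact proximal maps with a common penalty. These bounds measure the discrepancy from the training optimum. Su *et al.* [8] instead studied estimation error and showed that FedAvg and FedProx attain optimal rates in certain settings.

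The optimal estimator in our model is the classical inverse-variance weighted mean of random-effects statistics [9], [10]. The cost of inexact weights is bounded by Kantorovich-type inequalities [11], [12]. A Bayesian choice of proximal coefficient appears in personalized FL [13], where the coefficient decreases with the sample size.

Our main proof uses Zolotarev's extremal rational functions [14]–[16]. Their use in low-rank approximation of the kernel $1/(x+y)$ is known [16], as are skeleton approximations and asymptotically sharp lower bounds for that kernel [17]. The use of the sign pattern of an inverse matrix comes from the theory of widths of totally positive kernels [18].

### B. Motivation and Main Contributions

We ask how much the design of [1] can be improved, and how much is lost by replacing it with a simpler one. For the regression model of Section II, we prove the following.

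- **Accuracy.** With exact local solves and a tuned $\mu$, the limit of the averaged algorithm is minimax when the Hessians agree. Apart from degenerate cases, no other proximal coefficients and weights achieve this. When the Hessians differ, its covariance can be improved by a worst-case factor of exactly $(1+\kappa)^2/(4\kappa)$ (Theorem 1).
- **A sharp lower bound.** For a shared Hessian, we find the exact worst-case loss of fixed linear rules with summed uploads and $n$ local gradient evaluations. The lower bound also holds for rules built from $n$ distinct linear local solvers of any accuracy (Theorem 2).
- **Local computation.** In the same setting, the $\Theta(\kappa)$ steps needed by local gradient descent at standard step sizes can be reduced to $\Theta(\log\kappa)$, and no further. If the global iteration must remain polynomially conditioned, the answer is $\kappa^{1/2+o(1)}$ (Theorem 3).

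To our knowledge, the identification of the rule in [1] with the optimal estimator is new, as are Theorems 2 and 3.

### C. Paper Organization and Mathematical Notation

Section II defines the model. Section III treats the weight-based term, and Section IV gives the lower bounds and matching constructions. Section V evaluates the bounds, and Section VI concludes. Proofs are in the appendices.

Bold letters denote vectors and matrices, and $\preceq$ is the positive semidefinite order. The norm $\|\cdot\|_\infty$ is the maximum norm for vectors and the maximum absolute row sum for matrices.

## II. Preliminaries and Definitions

### A. Network Model and Loss Function

There are finitely many UEs. UE $k$ holds $D_k$ samples, with $D=\sum_kD_k$ and $p_k=D_k/D$. Its labels and loss are

$$\mathbf y_k=\mathbf X_k\mathbf w_k^\circ+\mathbf n_k,\qquad F_k(\mathbf w)=\frac1{2D_k}\|\mathbf y_k-\mathbf X_k\mathbf w\|^2,\qquad \mathbf w\in\mathbb R^d .$$

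The designs $\mathbf X_k$ are fixed. The Hessians $\mathbf H_k=\mathbf X_k^T\mathbf X_k/D_k$ have their spectra in $[m,\Gamma]$, where $0<m<\Gamma$, and $\kappa=\Gamma/m$. The goal is to estimate a population model $\mathbf w^\circ\in\mathbb R^d$.

**Assumption 1.** *The vectors $\mathbf b_k=\mathbf H_k(\mathbf w_k^\circ-\mathbf w^\circ)$ and $\mathbf n_k$ are mutually independent and have zero mean. For given $\zeta,\sigma>0$,*

$$\operatorname{Cov}(\mathbf b_k)\preceq\zeta^2\mathbf I,\qquad \operatorname{Cov}(\mathbf n_k)\preceq\sigma^2\mathbf I.$$

The vector $-\mathbf b_k$ is the gradient of the noise-free local loss at $\mathbf w^\circ$. Assumption 1 is therefore a directional form of bounded gradient dissimilarity. Worst-case risks are taken over $\mathbf w^\circ$ and over all distributions that it allows.

The next assumption is used only where stated.

**Assumption 2.** *All UEs have the same Hessian $\mathbf H$.*

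Define the *normalized sizes*

$$s_k=\frac{\zeta^2D_k}{\sigma^2}=\mu^\star p_k,\qquad \mu^\star=\frac{\zeta^2D}{\sigma^2}. \tag{1}$$

Any positive rational numbers $s_k$ and any admissible Hessians can be realized. It suffices to choose $\sigma^2/\zeta^2$ so that all $D_k$ are integers of size at least $d$.

With $\boldsymbol\xi_k=\mathbf b_k+\mathbf X_k^T\mathbf n_k/D_k$, we have

$$\nabla F_k(\mathbf w)=\mathbf H_k(\mathbf w-\mathbf w^\circ)-\boldsymbol\xi_k,\qquad \operatorname{Cov}(\boldsymbol\xi_k)\preceq\zeta^2(\mathbf I+\mathbf H_k/s_k). \tag{2}$$

The local minimizer $\mathbf z_k=\mathbf w^\circ+\mathbf H_k^{-1}\boldsymbol\xi_k$ is thus unbiased, with covariance at most $\mathbf W_k^{-1}$, where

$$\mathbf W_k=\zeta^{-2}s_k\mathbf H_k^2(\mathbf H_k+s_k\mathbf I)^{-1},\qquad \mathbf J=\sum_k\mathbf W_k. \tag{3}$$

### B. Local Rules

Let Assumption 2 hold for the rest of this section.

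**Definition 1.** *A rule is a family $q=(q_k)$ of real functions on $[m,\Gamma]$. In response to a global model $\mathbf w$, the BS receives*

$$\mathbf U(\mathbf w)=\sum_kq_k(\mathbf H)\nabla F_k(\mathbf w).$$

*The rank of the rule is the dimension of the span of the functions $q_k$. An $L$-step rule is one in which every $q_k$ is a polynomial of degree less than $L$. We write $\bar q=\sum_kq_k$.*

Under UE sampling, $\mathbf U$ represents the mean update, and its root is the fixed point of the mean iteration.

Suppose that a UE evaluates $L$ gradients, each at $\mathbf w$ plus a fixed linear combination of earlier gradients, and uploads a fixed linear combination of them. This gives an $L$-step rule, even when step sizes, momentum, proximal coefficients and weights depend on the UE. Conversely, every $L$-step rule can be implemented in this way, because $\mathbf H\mathbf v=\nabla F_k(\mathbf w+\mathbf v)-\nabla F_k(\mathbf w)$. An $L$-step rule has rank at most $L$.

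For example, $L$ gradient steps with learning rate $\lambda_k$, proximal coefficient $\mu_k$ and aggregation weight $a_k$ give

$$q_k(h)=a_k\lambda_k\sum_{\ell=0}^{L-1}\bigl(1-\lambda_k(h+\mu_k)\bigr)^\ell. \tag{4}$$

An exact local solve gives the *proximal rule*

$$q_k(h)=\frac{a_k}{h+\mu_k}. \tag{5}$$

If all UEs run the same linear solver with the same parameters, then $q_k=a_k\phi$ for one function $\phi$. Such a rule has rank at most one, however many steps it uses.

### C. Inefficiency of a Rule

**Definition 2.** *Let $q_k^\star(h)=s_k/(h+s_k)$. The inefficiency of $q$ at $h$ is*

$$\mathcal I(q,h)=\frac{\bigl(\sum_kq_k^\star(h)\bigr)\bigl(\sum_kq_k(h)^2/q_k^\star(h)\bigr)}{\bar q(h)^2}, \tag{6}$$

*with value $\infty$ if $\bar q(h)=0$. Its inefficiency on a network is the maximum of (6) over the eigenvalues of $\mathbf H$.*

Let $\mathbb E_h$ denote the average over UEs with probabilities proportional to $q_k^\star(h)$, and put $t_k=q_k(h)/q_k^\star(h)$. Then

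$$\mathcal I(q,h)=\frac{\mathbb E_h\{t^2\}}{(\mathbb E_h\{t\})^2}\ge1. \tag{7}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) Let $\mathbf u$ be a unit eigenvector of $\mathbf H$ with eigenvalue $h$. Among estimators of $\mathbf u^T\mathbf w^\circ$ that see the whole map $\mathbf U$ and know the network parameters, the minimax mean squared error is $\mathcal I(q,h)\,\mathbf u^T\mathbf J^{-1}\mathbf u$. If $\bar q(\mathbf H)$ is invertible, the root of $\mathbf U$ attains it.*

*(b) If $|t_k/c-1|\le\eta<1$ for some $c\ne0$ and all $k$, then $\mathcal I(q,h)\le1/(1-\eta^2)$.*

*Proof:* See Appendix A. ∎

Neither additional rounds nor a better optimizer at the BS can therefore remove the factor (6).

## III. Optimality of the Weight-Based Proximal Term

### A. Algorithm Design

Option M below is the algorithm of [1] with exact local solves, a constant $\mu$ and an averaged output. Option G changes the upload and the corresponding global step.

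> **Algorithm 1: FL with the weight-based proximal term**
>
> Set $\mathbf w_0=\mathbf 0$. For $g=0,\dots,G-1$:
>
> 1. Draw a multiset $\mathcal K_g$ of $K$ UEs independently with probabilities $p_k$.
> 2. Each selected UE computes $\mathbf w_g^k=\arg\min_{\mathbf w}\{F_k(\mathbf w)+\frac{\mu p_k}2\|\mathbf w-\mathbf w_g\|^2\}$.
> 3. Update the global model by one of the following options.
>    - **M (models):** $\mathbf w_{g+1}=\frac1K\sum_{k\in\mathcal K_g}\mathbf w_g^k$.
>    - **G (gradient differences):** $\mathbf w_{g+1}=\mathbf w_g-\frac1{\Gamma K}\sum_{k\in\mathcal K_g}\bigl(\nabla F_k(\mathbf w_g)-\nabla F_k(\mathbf w_g^k)\bigr)$.
>
> Output $\bar{\mathbf w}_G=\frac1G\sum_{g=0}^{G-1}\mathbf w_g$.

### B. Main Results

**Theorem 1.** *Let Assumption 1 hold, let $\mu=\mu^\star$, and fix $K\ge1$.*

*(a) For every $\mathbf S\succeq0$, every estimator $\hat{\mathbf w}$ with access to all raw data has worst-case risk*

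$$\sup\mathbb E\{(\hat{\mathbf w}-\mathbf w^\circ)^T\mathbf S(\hat{\mathbf w}-\mathbf w^\circ)\}\ge\operatorname{tr}(\mathbf S\mathbf J^{-1}).$$

*(b) Under Option G, $\bar{\mathbf w}_G$ converges in mean square to an unbiased estimator with covariance at most $\mathbf J^{-1}$. This limit is minimax for every $\mathbf S$.*

*(c) Under Option M, $\bar{\mathbf w}_G$ converges in mean square to an unbiased estimator with covariance at most $\frac{(1+\kappa)^2}{4\kappa}\mathbf J^{-1}$. The constant is best possible. Under Assumption 2, the limit is the minimax estimator in (b).*

*(d) Let Assumption 2 hold. Suppose that $\mathbf H$ has at least three distinct eigenvalues and that the sizes are not all equal. A proximal rule (5) with $\mu_k\ge0$ has inefficiency one if and only if $\mu_k=\mu^\star p_k$ and $a_k=cp_k$ for all $k$ and some $c\neq0$.*

*Proof:* The matrix $p_k(\mathbf H_k+\mu^\star p_k\mathbf I)^{-1}$ is the inverse of the covariance bound in (2), up to a factor independent of $k$. Appendix B derives the four claims. ∎

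**Remark 1.** Under Assumption 2, the tuning need not be precise. If $\mu$ is within a factor $\tau$ of $\mu^\star$, the ratios $t_k$ lie within a factor $\tau$ of each other. Lemma 1(b) then bounds the inefficiency by $(1+\tau)^2/(4\tau)$, which is $9/8$ for $\tau=2$.

**Remark 2.** The limit in Theorem 1 generally does not minimize the training loss $\sum_kp_kF_k$. The analysis in [1] targets that minimizer by decaying the learning rate. For fixed $L$, $a_k=p_k$ and $\lambda_k=\lambda\to0$, formula (4) gives $q_k/(\lambda L)\to p_k$. The limiting rule has rank one, so it is subject to the lower bound of the next section.

## IV. Sharp Lower Bounds for Local Rules

### A. The Extremal Function

Let the normalized sizes lie in $[s_-,s_+]$, where $0<s_-<s_+$. The difficulty is measured by the cross-ratio

$$\gamma=\frac{(m+s_+)(\Gamma+s_-)}{(m+s_-)(\Gamma+s_+)}. \tag{8}$$

It satisfies $1<\gamma<\kappa$, and it tends to $\kappa$ as $s_-\to0$ and $s_+\to\infty$.

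Let $\mathsf K(x)$ be the complete elliptic integral of the first kind with modulus $x$. Define

$$\mathsf M(x)=\frac\pi2\,\frac{\mathsf K(\sqrt{1-x^2})}{\mathsf K(x)},\qquad \Omega(y)=2\mathsf M(y^{-1/2}).$$

The function $\mathsf M$ is the Grötzsch ring function. Its standard properties show that $\Omega$ is an increasing homeomorphism from $(1,\infty)$ onto $(0,\infty)$, with $\ln y<\Omega(y)<\ln(16y)$. Define $\Phi_n(\gamma)$ by the modular equation

$$\Omega\bigl(\Phi_n(\gamma)\bigr)=\frac{\Omega(\gamma)}{2n}. \tag{9}$$

Landen's identity $\mathsf M(2\sqrt x/(1+x))=\mathsf M(x)/2$ and the bounds on $\Omega$ give

$$\Phi_1(\gamma)=\frac{(1+\sqrt\gamma)^2}{4\sqrt\gamma},\qquad \frac1{16}\gamma^{1/(2n)}<\Phi_n(\gamma)<(16\gamma)^{1/(2n)}. \tag{10}$$

The next lemma restates Zolotarev's theorem for our two intervals.

**Lemma 2.** *Define $Z\in(0,1)$ by $1/(1-Z^2)=\Phi_n(\gamma)$. There are real polynomials $P,Q$ of degree $n$, points $h_0<\dots<h_n$ in $[m,\Gamma]$, and points $x_0<\dots<x_n$ in $[s_-,s_+]$ such that $R=P/Q$ has the following properties.*

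1. *$|R|\le Z$ on $[m,\Gamma]$ and $|1/R|\le1$ on $[-s_+,-s_-]$.*
2. *$R(h_j)=(-1)^jZ$ and $R(-x_i)=(-1)^i$.*
3. *All zeros of $P$ lie in $(m,\Gamma)$. The polynomial $Q$ has one simple zero in each interval $(-x_i,-x_{i-1})$ and is positive on $[-x_0,\infty)$.*

*Proof:* See Appendix C. ∎

### B. Main Results

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n\ge1$.*

*(a) For every $\varepsilon>0$, there is a network with $d=n+1$ and $n+1$ distinct normalized sizes in $[s_-,s_+]$ on which every rule of rank at most $n$ has inefficiency at least $\Phi_n(\gamma)-\varepsilon$. The rule may be chosen with full knowledge of the network parameters.*

*(b) For any normalized sizes in $[s_-,s_+]$, the $n$-step rule*

$$q_k(h)=s_k\,\frac{Q(h)P(-s_k)-P(h)Q(-s_k)}{P(-s_k)\,(h+s_k)} \tag{11}$$

*is positive on $[m,\Gamma]$ and satisfies $\mathcal I(q,h)\le\Phi_n(\gamma)$ throughout that interval.*

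*Proof:* The hard network uses the points in Lemma 2 as eigenvalues and sizes. The numbers of UEs of each size come from a partial fraction expansion. See Appendix D. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold. Consider FedAvg or FedProx with the same local solver at every UE, and optimize the solver parameters and UE weights for each network. The supremum of the resulting inefficiency over networks with sizes in $[s_-,s_+]$ is $\Phi_1(\gamma)$. With unrestricted sizes, it is*

$$\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$

*The exact weight-based rule with $\mu=\mu^\star$ has inefficiency one on all these networks.*

*Proof:* A common solver has rank at most one. For $n=1$, the functions (11) are positive constants and can serve as weights. Apply Theorem 2 and (10), and note that the weight-based rule is proportional to $q^\star$. ∎

**Remark 3.** The separation also holds for total mean squared error. Repeat the eigenvalues $h_j$ so that they contribute nearly equal amounts to $\operatorname{tr}\mathbf J^{-1}$. By (7) and Theorem 2(a), the ratio to the minimax error is then at least $(n+\Phi_n(\gamma))/(n+1)-\varepsilon$.

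### C. Number of Local Steps

Fix a target $C>1$. For a class of rules, let $L^\star$ be the least $L$ with the following property: for all normalized sizes, some $L$-step rule in the class satisfies $\mathcal I(q,h)\le C$ for every $h\in[m,\Gamma]$.

The global iteration $\mathbf w\leftarrow\mathbf w-c\,\mathbf U(\mathbf w)$ has worst-case condition number

$$\chi(q)=\frac{\max_{h\in[m,\Gamma]}|h\bar q(h)|}{\min_{h\in[m,\Gamma]}|h\bar q(h)|}.$$

Ordinary distributed gradient descent has $\chi=\kappa$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $C>1$ and $\nu>1$. The asymptotic statements below are for $\kappa\to\infty$, with constants depending only on $C$ and $\nu$.*

*(a) For the gradient-descent rules (4) with $a_k,\mu_k\ge0$ and $0<\lambda_k\le1/(\Gamma+\mu_k)$,*

$$L^\star=\Theta(\kappa).$$

*(b) For the rules with $\chi(q)\le\kappa^\nu$,*

$$\sqrt\kappa\,e^{-O(\sqrt{\ln\kappa})}\le L^\star\le O(\sqrt\kappa).$$

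*(c) For all rules,*

$$L^\star=\left\lceil\frac{\Omega(\kappa)}{2\Omega(C)}\right\rceil=\Theta(\log\kappa).$$

*The upper bounds in (a) and (b) are attained by approximately solving the local problem of [1] with $\mu=\mu^\star$ and $a_k=p_k$.*

*Proof:* Near the bottom of the spectrum, a rule in class (a) or (b) with too few steps is close to a rule of small rank. Theorem 2 then applies. See Appendix E. ∎

**Remark 4.** The form of Assumption 1 matters for Theorem 1. If the bound on $\mathbf b_k$ is replaced by $\operatorname{Cov}(\mathbf w_k^\circ)\preceq\tau^2\mathbf I$, the ideal rule becomes $1/(h+s_k')$ with $s_k'=\sigma^2/(\tau^2D_k)$. The coefficient then decreases with the data size, as in [13]. Theorem 2 remains valid with $s_k'$ in place of $s_k$. One drops the leading factor in (11) and takes $N_i$ nearly proportional to $\alpha_i$ in Appendix D.

## V. Numerical Results

Equation (9) implies $\Phi_{2n}(\gamma)=\Phi_1(\Phi_n(\gamma))$. Table I evaluates this formula and involves no simulation. The first column is the worst-case inefficiency of the best common solver.

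**TABLE I: Optimal Worst-Case Inefficiency $\Phi_n(\gamma)$**

| $\gamma$ | $n=1$ | $n=2$ | $n=4$ | $n=8$ |
|---|---|---|---|---|
| $10^2$ | 3.025 | 1.079 | 1.0004 | $<1.0001$ |
| $10^4$ | 25.50 | 1.812 | 1.022 | $<1.0001$ |
| $10^6$ | 250.5 | 4.473 | 1.147 | 1.0012 |

For a concrete network, let $\mathbf H=\operatorname{diag}(1,10^4)$. Take one UE with $s_k=10^4$ and 100 UEs with $s_k=1$. This is exactly the construction of Appendix D for $n=1$, with $Q(h)=h+100$. Every rank-one rule has inefficiency at least

$$\frac{101^4}{800\cdot10001}>13.$$

This includes the exact minimizer of the training loss. The weight-based rule has inefficiency one on the same network.

## VI. Conclusion

In the regression model studied here, with a shared Hessian and exact local solves, the tuned weight-based proximal term of [1] has a limiting accuracy that no estimator can improve. A common coefficient can lose a factor of order $\sqrt\kappa$. The best possible accuracy with $L$ local gradient evaluations is given exactly by (9).

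The lower bounds concern fixed linear rules with summed uploads. They do not apply to a BS that processes individual uploads or changes the UE weights between rounds. The results also describe limiting accuracy and do not optimize the number of rounds. Finite-round bounds and nonquadratic losses remain to be studied.

## Appendix A: Proof of Lemma 1

By (2),

$$\mathbf u^T\mathbf U(\mathbf w)=h\bar q(h)\,\mathbf u^T(\mathbf w-\mathbf w^\circ)-\sum_kq_k(h)\,\mathbf u^T\boldsymbol\xi_k .$$

If $\bar q(h)=0$, the law of $\mathbf U$ does not depend on $\mathbf u^T\mathbf w^\circ$, and the minimax error is infinite. Otherwise, setting the display to zero gives an unbiased estimate of $\mathbf u^T\mathbf w^\circ$ with variance at most

$$\frac{\zeta^2\sum_kq_k(h)^2/q_k^\star(h)}{h^2\bar q(h)^2}=\mathcal I(q,h)\,\mathbf u^T\mathbf J^{-1}\mathbf u .$$

The equality uses $\mathbf J\mathbf u=\zeta^{-2}h^2\sum_kq_k^\star(h)\,\mathbf u$.

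For the converse, take Gaussian $\mathbf b_k$ and $\mathbf n_k$ with the largest permitted covariances. The map $\mathbf U$ is determined by $\mathbf U(\mathbf 0)$. Its coordinates in an orthonormal eigenbasis containing $\mathbf u$ are independent, and only one depends on $\mathbf u^T\mathbf w^\circ$. After rescaling, that coordinate is a Gaussian location observation with the displayed variance. The minimax squared error for such an observation equals its variance. This proves (a).

For (b), rescale so that $c=1$. Then $(t_k-1)^2\le\eta^2$, and hence

$$\mathbb E_h\{t^2\}\le2\mathbb E_h\{t\}-(1-\eta^2)\le\frac{(\mathbb E_h\{t\})^2}{1-\eta^2}.$$

Now apply (7). ∎

## Appendix B: Proof of Theorem 1

*1) Minimax lower bound.* Take the Gaussian distributions used in Appendix A. The residual $\mathbf y_k-\mathbf X_k\mathbf z_k$ is the projection of $\mathbf n_k$ onto the orthogonal complement of the range of $\mathbf X_k$. It is independent of $\mathbf z_k$, and its law does not depend on $\mathbf w^\circ$. The independent vectors $\mathbf z_k\sim\mathcal N(\mathbf w^\circ,\mathbf W_k^{-1})$ are therefore sufficient.

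Under the prior $\mathcal N(\mathbf 0,v\mathbf I)$, the Bayes risk is $\operatorname{tr}(\mathbf S(\mathbf J+\mathbf I/v)^{-1})$. Letting $v\to\infty$ proves (a).

*2) Convergence.* The local optimality condition gives

$$\mathbf w_g-\mathbf w_g^k=(\mathbf H_k+s_k\mathbf I)^{-1}\mathbf H_k(\mathbf w_g-\mathbf z_k).$$

Both options thus have the form

$$\mathbf w_{g+1}=\mathbf w_g-\frac1K\sum_{k\in\mathcal K_g}\mathbf B_k(\mathbf w_g-\mathbf z_k).$$

Here $\mathbf B_k=\mathbf H_k(\mathbf H_k+s_k\mathbf I)^{-1}$ for Option M, and $\mathbf B_k=\Gamma^{-1}\mathbf H_k^2(\mathbf H_k+s_k\mathbf I)^{-1}$ for Option G. In both cases, $\beta\mathbf I\preceq\mathbf B_k\preceq\mathbf I$ for some $\beta>0$. It follows that $\|\mathbf w_{g+1}\|\le(1-\beta)\|\mathbf w_g\|+\max_k\|\mathbf z_k\|$, so $\|\mathbf w_g\|\le\max_k\|\mathbf z_k\|/\beta$ for all $g$.

Put $\mathbf B=\sum_kp_k\mathbf B_k$ and $\hat{\mathbf w}=\mathbf B^{-1}\sum_kp_k\mathbf B_k\mathbf z_k$. This estimator is unbiased, and

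$$\mathbf w_{g+1}=\mathbf w_g-\mathbf B(\mathbf w_g-\hat{\mathbf w})+\boldsymbol\Delta_g.$$

Given the data, the $\boldsymbol\Delta_g$ are martingale differences with norm at most $2(1+1/\beta)\max_k\|\mathbf z_k\|$. Summing gives

$$\mathbf B(\bar{\mathbf w}_G-\hat{\mathbf w})=\frac1G\Bigl(\mathbf w_0-\mathbf w_G+\sum_{g<G}\boldsymbol\Delta_g\Bigr).$$

Since the $\mathbf z_k$ have finite second moments, $\mathbb E\{\|\bar{\mathbf w}_G-\hat{\mathbf w}\|^2\}=O(1/G)$. The constant depends on the network and on $\mathbf w^\circ$.

*3) Covariances.* For Option G, $p_k\mathbf B_k$ is proportional to $\mathbf W_k$. Hence $\hat{\mathbf w}=\mathbf J^{-1}\sum_k\mathbf W_k\mathbf z_k$, whose covariance is at most $\mathbf J^{-1}$. This proves (b).

For Option M, $p_k\mathbf B_k$ is proportional to $\mathbf A_k=\mathbf H_k^{-1}\mathbf W_k$. Under Assumption 2, the common factor $\mathbf H^{-1}$ cancels, and the two limits agree.

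For unequal Hessians, we use the standard matrix Kantorovich argument [12]. Let $\mathbf A=\sum_k\mathbf A_k$, $c_1=1/m+1/\Gamma$ and $c_2=1/(m\Gamma)$. The matrices $\mathbf H_k$ and $\mathbf W_k$ commute, and $\mathbf H_k^{-2}\preceq c_1\mathbf H_k^{-1}-c_2\mathbf I$. Therefore

$$\operatorname{Cov}(\hat{\mathbf w})\preceq\mathbf A^{-1}\Bigl(\sum_k\mathbf H_k^{-2}\mathbf W_k\Bigr)\mathbf A^{-1}\preceq c_1\mathbf A^{-1}-c_2\mathbf A^{-1}\mathbf J\mathbf A^{-1}\preceq\frac{c_1^2}{4c_2}\mathbf J^{-1}.$$

The last step follows by expanding $\mathbf Y\mathbf J\mathbf Y\succeq0$ with $\mathbf Y=\mathbf A^{-1}-\frac{c_1}{2c_2}\mathbf J^{-1}$. The constant equals $(1+\kappa)^2/(4\kappa)$.

For sharpness, take $d=1$ and two UEs with $(H_1,s_1)=(m,\Gamma)$ and $(H_2,s_2)=(\Gamma,m)$. Approximate the sizes by rationals if necessary. Then $A_1=A_2$ and $W_2=\kappa W_1$. The limit is $(z_1+z_2)/2$, and its worst-case variance divided by $J^{-1}$ is

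$$\frac{(W_1+W_2)^2}{4W_1W_2}=\frac{(1+\kappa)^2}{4\kappa}.$$

This proves (c).

*4) Uniqueness.* By (7), the inefficiency at $h$ is one exactly when

$$t_k=\frac{a_k(h+s_k)}{s_k(h+\mu_k)}$$

is nonzero and independent of $k$. The stated parameters have this property.

Conversely, suppose that it holds at three eigenvalues. Given $k$, choose $l$ with $s_l\ne s_k$. The quadratic polynomials

$$\frac{a_k}{s_k}(h+s_k)(h+\mu_l)\quad\text{and}\quad\frac{a_l}{s_l}(h+s_l)(h+\mu_k)$$

agree at three points, so they are identical. Comparing their roots gives $\mu_k=s_k$. This holds for every $k$, and then $t_k=a_k/s_k$ must be constant. ∎

## Appendix C: Proof of Lemma 2

We use the following form of Zolotarev's theorem; see [14], [15] and [16, Sec. 3]. For $0<\theta<1$ and $n\geq1$, there are points

$$\theta=\omega_0<\rho_1<\omega_1<\dots<\rho_n<\omega_n=1$$

such that $r(\omega)=\prod_{j=1}^n(\rho_j-\omega)/(\rho_j+\omega)$ satisfies

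$$|r|\le\sqrt Z\ \text{ on }[\theta,1],\qquad r(\omega_j)=(-1)^j\sqrt Z,\qquad\text{where }\ \mathsf M(Z)=\frac{\pi^2n}{\mathsf M(\theta)}.$$

Choose $\theta$ with $(1+\theta)^2/(4\theta)=\gamma$. Landen's identity gives $\Omega(\gamma)=\mathsf M(\theta)$. The identity $\mathsf M(Z)\mathsf M(\sqrt{1-Z^2})=\pi^2/4$ then gives

$$\Omega\Bigl(\frac1{1-Z^2}\Bigr)=\frac{\pi^2}{2\mathsf M(Z)}=\frac{\Omega(\gamma)}{2n}.$$

Thus this $Z$ is the number in the lemma.

The quadruples $(-s_+,-s_-,m,\Gamma)$ and $(-1,-\theta,\theta,1)$ have the same cross-ratio. A real Möbius map $\psi$ sends the first to the second. It maps $[m,\Gamma]$ increasingly onto $[\theta,1]$, and $[-s_+,-s_-]$ increasingly onto $[-1,-\theta]$. Set

$$R=\sqrt Z\;r\circ\psi,\qquad h_j=\psi^{-1}(\omega_j),\qquad x_i=-\psi^{-1}(-\omega_i).$$

Properties 1 and 2 follow from $r(-\omega)=1/r(\omega)$. The $n$ zeros $\psi^{-1}(\rho_j)$ and the $n$ poles $\psi^{-1}(-\rho_j)$ are finite, simple, and located as claimed. Taking $Q$ monic gives property 3. ∎

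## Appendix D: Proof of Theorem 2

*1) Upper bound.* The numerator of (11) has degree at most $n$ and vanishes at $h=-s_k$. Also, $P(-s_k)\ne0$. Hence $q_k$ is a polynomial of degree less than $n$. For $h\in[m,\Gamma]$, Lemma 2 gives

$$\frac{q_k(h)}{Q(h)\,q_k^\star(h)}=1-\frac{R(h)}{R(-s_k)}\in[1-Z,\,1+Z].$$

The rule is therefore positive, and Lemma 1(b) with $c=Q(h)$ proves (b).

*2) A stochastic matrix with a known inverse norm.* Define

$$\alpha_i=\frac{Q(-x_i)}{\prod_{l\ne i}(x_l-x_i)},\qquad i=0,\dots,n.$$

The numerator and denominator both have sign $(-1)^i$, so $\alpha_i>0$. Since $P(-x_i)=(-1)^iQ(-x_i)$, partial fractions give

$$\frac{Q(h)}{\prod_i(h+x_i)}=\sum_i\frac{\alpha_i}{h+x_i},\qquad \frac{P(h)}{\prod_i(h+x_i)}=\sum_i\frac{(-1)^i\alpha_i}{h+x_i}. \tag{D.1}$$

Consider the row-stochastic matrix with entries

$$\Pi_{ji}=\frac{\alpha_i/(h_j+x_i)}{\sum_l\alpha_l/(h_j+x_l)},\qquad 0\le i,j\le n.$$

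Let $v_i=(-1)^i$. Dividing the two identities in (D.1) at $h=h_j$ gives $(\boldsymbol\Pi\mathbf v)_j=R(h_j)$. Hence

$$\boldsymbol\Pi\mathbf v=Z\mathbf v. \tag{D.2}$$

Cauchy's determinant formula reads

$$\det\Bigl[\frac1{h_j+x_i}\Bigr]=\frac{\prod_{j<j'}(h_{j'}-h_j)\prod_{i<i'}(x_{i'}-x_i)}{\prod_{i,j}(h_j+x_i)}>0,$$

and it applies to every square submatrix. Positive row and column scalings preserve these signs. By the cofactor formula, $\boldsymbol\Pi$ is invertible and $(\boldsymbol\Pi^{-1})_{ij}$ has sign $(-1)^{i+j}$. Using (D.2),

$$\sum_j|(\boldsymbol\Pi^{-1})_{ij}|=(-1)^i(\boldsymbol\Pi^{-1}\mathbf v)_i=\frac1Z .$$

Thus $\|\boldsymbol\Pi^{-1}\|_\infty=1/Z$.

*3) The network.* Let $\mathbf H=\operatorname{diag}(h_0,\dots,h_n)$. Class $i$ consists of $N_i$ UEs with a rational normalized size $\tilde x_i\in[s_-,s_+]$. Choose $\tilde x_i$ close to $x_i$, and choose the positive integers $N_i$ so that $N_i\tilde x_i$ is nearly proportional to $\alpha_i$.

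Under $\mathbb E_{h_j}$, class $i$ has probability

$$\tilde\Pi_{ji}=\frac{N_i\tilde x_i/(h_j+\tilde x_i)}{\sum_lN_l\tilde x_l/(h_j+\tilde x_l)}.$$

This matrix can be made arbitrarily close to $\boldsymbol\Pi$. By continuity of inversion, we may assume that $\tilde Z=1/\|\tilde{\boldsymbol\Pi}^{-1}\|_\infty$ is less than one and satisfies

$$\frac1{1-\tilde Z^2}\ge\Phi_n(\gamma)-\varepsilon.$$

The network is now fixed.

*4) Lower bound.* Let $q$ have rank at most $n$. The $n+1$ class sums of the functions $q_k$ are linearly dependent. There is therefore a vector $\mathbf c$ with $\|\mathbf c\|_\infty=1$ such that $\sum_kf_kq_k\equiv0$, where $f_k=c_i$ for UEs in class $i$. Equivalently, $\mathbb E_h\{ft\}=0$ for every $h$.

Since $\|\tilde{\boldsymbol\Pi}\mathbf c\|_\infty\ge\tilde Z$, some eigenvalue $h=h_j$ has $|\bar f|\ge\tilde Z$, where $\bar f=\mathbb E_h\{f\}$. The Cauchy–Schwarz inequality and $|f_k|\le1$ give

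$$\begin{aligned}(\mathbb E_h\{t\})^2&=\bigl(\mathbb E_h\{t(1-\bar ff)\}\bigr)^2\\&\le\mathbb E_h\{t^2\}\bigl(1-2\bar f^2+\bar f^2\,\mathbb E_h\{f^2\}\bigr)\\&\le(1-\tilde Z^2)\,\mathbb E_h\{t^2\}.\end{aligned}$$

By (7), $\mathcal I(q,h)\ge1/(1-\tilde Z^2)$. This proves (a). ∎

## Appendix E: Proof of Theorem 3

We use the following consequence of Theorem 2(a), obtained by letting $s_-\to0$ and $s_+\to\infty$.

> **(E)** If $1<\beta\le\kappa$ and $C'<\Phi_n(\beta)$, there are sizes for which every rule of rank at most $n$ has $\mathcal I(q,h)>C'$ at some $h\in[m,\beta m]$.

*1) Part (c).* By (E) and Theorem 2(b), $L$ steps suffice for all sizes exactly when $\Phi_L(\kappa)\le C$. Equation (9) gives the formula.

*2) Upper bounds in (a) and (b).* Let $\eta=\min\{1/2,\sqrt{1-1/C}\}$. Suppose that $e_k$ is a polynomial of degree at most $L$ with $e_k(-s_k)=1$ and $|e_k|\le\eta$ on $[m,\Gamma]$. Then

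$$q_k(h)=p_k\frac{1-e_k(h)}{h+s_k}$$

is an $L$-step rule, and Lemma 1(b) gives $\mathcal I(q,h)\le C$. Each function $h/(h+s_k)$ varies by a factor at most $\kappa$. Hence $\chi(q)\le3\kappa$, which is at most $\kappa^\nu$ for large $\kappa$.

Gradient descent with $a_k=p_k$, $\mu_k=s_k$ and $\lambda_k=1/(\Gamma+s_k)$ has

$$0\le e_k(h)=\Bigl(\frac{\Gamma-h}{\Gamma+s_k}\Bigr)^L\le e^{-L/\kappa}.$$

For Chebyshev iteration, let $T_L$ be the Chebyshev polynomial and put $y(h)=(\Gamma+m-2h)/(\Gamma-m)$. Then

$$e_k(h)=\frac{T_L(y(h))}{T_L(y(-s_k))},\qquad |e_k(h)|\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^L\le2e^{-2L/\sqrt\kappa}.$$

These estimates prove the two upper bounds.

*3) Lower bound in (a).* We may assume $\kappa>2L$. The step-size condition gives $1-\lambda_k\mu_k\ge\lambda_k\Gamma$, so

$$1-\frac h\Gamma\le\frac{1-\lambda_k(h+\mu_k)}{1-\lambda_k\mu_k}\le1.$$

For $h\in[m,\Gamma/(2L)]$, formula (4) therefore yields $q_k(0)/2\le q_k(h)\le q_k(0)$. The constant rule $q^0_k\equiv q_k(0)$ has rank at most one, and (6) gives $\mathcal I(q,h)\ge\mathcal I(q^0,h)/4$ on this interval.

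Apply (E) with $n=1$, $\beta=\kappa/(2L)$ and $C'=\sqrt\beta/4$. For the resulting sizes, meeting the target requires $C\ge\sqrt\beta/16$. Hence $L\ge\kappa/(512C^2)$.

*4) Lower bound in (b).* Put

$$n=\lceil\sqrt{\ln\kappa}\rceil,\qquad \beta=(144C)^{2n}.$$

For large $\kappa$, we have $\beta\le\kappa$. By (10), $\Phi_n(\beta)>9C$. Take the sizes given by (E) with $C'=9C$. Let $q$ be an $L$-step rule for these sizes with $\chi(q)\le\kappa^\nu$ and $\mathcal I(q,h)\le C$ on $[m,\Gamma]$.

On vectors indexed by the UEs, define the norms

$$\|\mathbf y\|_h^2=\Bigl(\sum_kq_k^\star(h)\Bigr)\sum_k\frac{y_k^2}{q_k^\star(h)}.$$

Then $\mathcal I(q,h)=\|q(h)\|_h^2/\bar q(h)^2$ and $|\sum_ky_k|\le\|\mathbf y\|_h$. As $h$ increases, the first factor decreases and the second increases, each by a factor at most $\kappa$. Thus $\|\mathbf y\|_h\le\sqrt\kappa\,\|\mathbf y\|_{h'}$ for all $h,h'\in[m,\Gamma]$.

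Fix $h\in[m,\beta m]$. For every $h'\in[m,\Gamma]$,

$$\|q(h')\|_h\le\sqrt{C\kappa}\,|\bar q(h')|\le\sqrt C\,\kappa^{\nu+3/2}|\bar q(h)|. \tag{E.1}$$

Markov's inequality states that a real polynomial $u$ of degree at most $L$ satisfies

$$\max_{[m,\Gamma]}|u'|\le\frac{2L^2}{\Gamma-m}\max_{[m,\Gamma]}|u|.$$

Applying it to linear functionals extends it to vector polynomials in any norm.

Let $\tilde q$ be the Taylor polynomial of $q$ at $m$ of degree $n-1$. It does not depend on $h$, and it has rank at most $n$. Note that $(h-m)/(\Gamma-m)\le\beta/\kappa$. Taylor's formula, $n$ applications of Markov's inequality, and (E.1) give

$$\|q(h)-\tilde q(h)\|_h\le\delta\,|\bar q(h)|,\qquad \delta=\sqrt C\,\kappa^{\nu+3/2}\Bigl(\frac{2L^2\beta}\kappa\Bigr)^n .$$

Suppose that $\delta\le1/2$. Then

$$\Bigl|\sum_k\tilde q_k(h)\Bigr|\ge\frac{|\bar q(h)|}2,\qquad \|\tilde q(h)\|_h\le\Bigl(\sqrt C+\frac12\Bigr)|\bar q(h)|.$$

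This gives $\mathcal I(\tilde q,h)\le(2\sqrt C+1)^2\le9C$ throughout $[m,\beta m]$, contrary to (E). Hence $\delta>1/2$, and

$$L^2>\frac\kappa{2\beta}\bigl(2\sqrt C\,\kappa^{\nu+3/2}\bigr)^{-1/n}=\kappa\,e^{-O(\sqrt{\ln\kappa})}.\qquad∎$$
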